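# Confident Biased Teaching with Universal Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much posterior probability a teacher can give to a computable concept when the learner has the universal bias $2^{-K(c)}$ and the teacher may choose any $t$ examples. For the hardest concept of complexity at most $k$ we find three regimes, the same on every optimal prefix machine. The posterior first grows about linearly in $t$. It then stalls near $1/k$, from $t=2^k$ all the way to $t=BB(k/2)$, where $BB$ is the busy beaver function. Finally, with $BB(k-m)$ examples and $10\log k\le m\le k/2$, it is $1/m$ up to a factor $O(\log^2 m)$. We also locate the exact limit of computable budgets: for computable non-increasing $\rho$, a posterior of order $\rho(k)$ can always be reached with computably many examples if and only if $\sum_k\rho(k)$ converges. For any fixed confidence, the expected number of examples is infinite under every sampling bias that has a computable positive lower bound in terms of complexity.

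## 1 Introduction

A student may give the right answer and still think it is probably wrong. Most models of machine teaching ignore the difference. The classical teaching dimension [3] asks the teacher to remove every alternative, which is impossible in rich infinite classes. Its complexity-based and preference-based variants [4, 5] only ask that the target come first among the consistent concepts. The same holds for the teaching size in universal languages [6] and for the teaching of maximum a posteriori learners [7].

Hernández-Orallo and Telle [1] express the learner's preference as a probability distribution, the *learning bias*, so their learner has a posterior as well as a first choice. For Turing machines they give a concept of Kolmogorov complexity $k$ the weight $2^{-k}$. They suggest counting a concept as taught only when its posterior passes a given level, as a possible way of depending less on the complexity measure. Their later paper [2] treats this certainty as part of a trade-off with the number of examples and the breadth of the *sampling bias*, from which the targets are drawn.

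This raises a basic question. **With $t$ freely chosen examples, how sure of a $k$-bit concept can a teacher make the universal learner?**

Two observations frame it. First, at most $2^k$ concepts have complexity at most $k$, so $2^k$ examples always make the target the learner's unique first choice. Second, the tail of the universal distribution vanishes incomputably slowly [9, 13], so one expects difficulty when the required confidence tends to $1$ (see [8] for confirmation under this prior). Neither observation gives the price of a confidence of one per cent, or of $1/\sqrt k$. We know of no earlier result that does so for an optimal machine. Our contributions are the following.

- We show that $2^k$ examples always give a posterior of order $1/(k\log^2k)$, and that the worst-case posterior is roughly proportional to the number of examples before that.
- We show that $BB(k-m)$ examples may leave the posterior at $O(1/m)$. Thus one per cent already costs $BB(k-O(1))$ examples, while 99 per cent costs at most $BB(k+O(\log k))$.
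- We give a teacher that matches the bound $1/m$ up to a factor $O(\log^2m)$, for $10\log k\le m\le k/2$.
- We prove a dichotomy. A confidence of order $\rho(k)$ costs at most $2^k$ examples if $\sum_k\rho(k)<\infty$, and has no computable bound otherwise.
- We show that fixed confidence has infinite expected cost for all sampling biases with a computable lower bound. This holds for every learning bias that dominates the universal one.

## 2 Confident teaching for infinite concept classes: learning bias

Instances are natural numbers. A concept is a total computable function $c:\mathbb N\to\{0,1\}$, which we also view as a set. An example is a pair $\langle x,b\rangle$, written $x^+$ if $b=1$ and $x^-$ if $b=0$. We write $c\vDash S$ when $c$ agrees with every example in $S$. As in [1], a learning bias $w$ gives the posterior

$$w(c\mid S)=\frac{w(c)}{\sum_{c'\vDash S}w(c')}\quad\text{if }c\vDash S,$$

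and $w(c\mid S)=0$ otherwise. The biased teaching dimension $BTD_w(c)$ is the least number of examples that make $c$ the unique most probable concept. Its confident version is

$$BTD^\rho_w(c)\triangleq\min\{|S|: w(c\mid S)\ge\rho\}.$$

The two can be far apart. Give the empty set probability $0.1$, and give each of 900 singletons probability $0.001$. The empty set has $BTD_w=0$. However, each example removes only one singleton, so confidence $1/2$ takes 800 examples. We need to know how heavy such a crowd of light rivals can be under the universal bias.

A *machine* $M$ has a computably enumerable prefix-free set of programs. Each program $p$ computes, uniformly, a partial function from $\mathbb N$ to $\{0,1\}$. Its length is $\ell(p)$ and its *weight* is $2^{-\ell(p)}$, so the weights sum to at most $1$. Let $K_M(c)$ be the length of a shortest program for $c$. We fix an *optimal* machine, meaning that $K_M\le K_{M'}+O(1)$ for every machine $M'$. Until Section 6 the bias is

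$$w(c)\propto 2^{-K_M(c)}.$$

A program is *consistent* with $S$ if it halts with the given label on every instance of $S$. It may diverge elsewhere.

We write $K(n)$ for the prefix complexity of a number, and $BB(d)=\max\{n:K(n)\le d\}$. This function eventually exceeds every computable function. Logarithms are binary, and $f\lesssim g$ means $f=O(g)$ with a constant that may depend on $M$. We use the bounds $K(n)\le2\log n+O(1)$ and $K(f(n,n'))\le K(n)+K(n')+O(1)$ for computable $f$, and two further standard facts [9].

- **Kraft–Chaitin theorem.** Suppose an algorithm lists partial computable binary functions $g_i$ with positive rationals $\omega_i$, and $\sum_i\omega_i<\infty$. Then there is $\delta>0$ such that $2^{-K_M(g_i)}\ge\delta\omega_i$ whenever $g_i$ is total.
- **Coding theorem.** If $\mu:\mathbb N\to[0,\infty)$ is lower semicomputable and summable, then $\mu(n)=O(2^{-K(n)})$.

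The confidence that $t$ examples can guarantee up to complexity $k$ is

$$\Phi(k,t)\triangleq\min_{K_M(c)\le k}\ \max_{|S|\le t}\ w(c\mid S).$$

**Theorem 1.** *For every optimal machine and all sufficiently large $k$, the following hold.*

*(a) If $2\le t\le2^k/k^2$, then*
$$t2^{-k}\lesssim\Phi(k,t)\lesssim t2^{-k}(\log t\,\log k)^2.$$

*(b) If $2^k\le t\le BB(\lfloor k/2\rfloor)$, then*
$$\frac1{k\log^2k}\lesssim\Phi(k,t)\lesssim\frac1k.$$

*(c) If $10\log k\le m\le k/2$, then*
$$\frac1{m\log^2m}\lesssim\Phi(k,BB(k-m))\lesssim\frac1m.$$

*(d) If $m\ge10\log k$, then $\Phi(k,BB(k+m))\ge1-2^{-m/2}$.*

Section 3 proves (a) and the lower bound in (b). Section 4 proves the upper bounds in (b) and (c). Section 5 proves the rest.

## 3 Confidence from exponentially many examples

Let $W(S)$ be the total weight of the programs consistent with $S$. It is lower semicomputable, and

$$w(c\mid S)\ge 2^{-K_M(c)}/W(S)\qquad\text{for }c\vDash S.\tag{1}$$

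The teacher therefore tries to make $W(S)$ small. If that fails, the surviving programs will determine the target by a vote, which gives it a short description. Splitting a class while both sides remain large is in the spirit of the bound of Kushilevitz et al. [10] used in [1]. Computing a function by such a vote goes back to de Leeuw et al. [11].

**Lemma 2.** *There is a constant $a$ such that, for $u\ge1$, every concept $c$ with $K_M(c)>u+K(u)+a$ has a set $S$ of at most $2^u$ examples with $w(c\mid S)\ge2^{u-K_M(c)}$.*

*Proof.* Grow a tree whose nodes are example sets, starting from $\emptyset$. At each node $\sigma$, search for an instance $x$ with

$$W(\sigma\cup\{x^+\})>2^{-u}\quad\text{and}\quad W(\sigma\cup\{x^-\})>2^{-u}.$$

If one is found, make these two sets the children of $\sigma$ and end the search at $\sigma$. No program is consistent with two different leaves, so there are never more than $2^u$ leaves. The final tree therefore has fewer than $2^{u+1}$ nodes and depth less than $2^u$. Its nodes can be enumerated from $u$.

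For a node $\sigma$, let $g_\sigma(x)$ be the first label $b$ found to satisfy $W(\sigma\cup\{\langle x,b\rangle\})>2^{-u}$. This partial function is described by a shortest program for $u$ followed by a node number of $u+1$ bits. Hence $K_M(g_\sigma)\le u+K(u)+a$ whenever $g_\sigma$ is total, for a constant $a$.

Let $\sigma$ be the final leaf with $c\vDash\sigma$. Suppose that $W(\sigma\cup\{\langle x,c(x)\rangle\})>2^{-u}$ for all $x$. Since $\sigma$ never splits, the opposite label never passes the threshold. Then $g_\sigma=c$, contrary to the hypothesis on $K_M(c)$. So some $S=\sigma\cup\{\langle x,c(x)\rangle\}$ has $W(S)\le2^{-u}$, and (1) applies. ∎

For $u\le0$ the empty set already gives $w(c\mid\emptyset)\ge2^{u-K_M(c)}$. We use this below whenever the chosen $u$ is not positive.

**Proposition 3.** *Let $\rho$ be a computable function with rational values in $(0,1]$ and $\sum_k\rho(k)<\infty$. There is $\varepsilon>0$ such that every concept of complexity $k$ reaches posterior $\varepsilon\rho(k)$ with at most $\rho(k)2^k$ examples.*

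*Proof.* The coding theorem gives $K(k)\le\log(1/\rho(k))+O(1)$. Put $u=k-\lceil\log(1/\rho(k))\rceil-r$. If $u\ge1$, then $K(u)\le K(k)+2\log r+O(1)$, and so

$$u+K(u)+a\le k-r+2\log r+O(1)<k$$

for a large enough constant $r$. Lemma 2 gives posterior at least $2^{u-k}\ge2^{-r-1}\rho(k)$ with at most $2^u\le\rho(k)2^k$ examples. ∎

The decreasing function $\rho(k)=1/(k\lceil\log(k+1)\rceil^2)$ gives the lower bound in Theorem 1(b). Smaller budgets buy roughly proportionally less.

**Proposition 4.** *Both bounds of Theorem 1(a) hold.*

*Proof.* Let $K_M(c)=k'\le k$. Put $u=\min\{\lfloor\log t\rfloor,\ k'-\lceil2\log k'\rceil-r\}$ for a large constant $r$. By Lemma 2, at most $t$ examples give posterior at least

$$2^{u-k'}\gtrsim\min\{t2^{-k'},\,1/k'^2\}\ge t2^{-k}.$$

For the upper bound, some $x\le2^k$ has $K_M(\{x\})>k$, by counting. Also $K_M(\{x+1\})\le K_M(\{x\})+O(1)$. So for large $k$ there is $x<2^k$ with $k-O(1)\le K_M(\{x\})\le k$. This singleton is our target.

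For $i,h\ge1$, let $P_{i,h}$ be the law of a random subset $R$ of $[0,2^{2^i})$ that includes each element independently with probability $2^{-h}$. The numbers $P_{i,h}(R)/(ih)^2$ have a finite sum over all $i,h,R$. By the Kraft–Chaitin theorem,

$$2^{-K_M(R)}\gtrsim P_{i,h}(R)/(ih)^2.$$

Take the least $i$ and $h$ with $2^i\ge k$ and $2^h\ge2t$. Let $\{x\}\vDash S$ and $|S|\le t$. The set $R$ contains $x$ and avoids all other instances of $S$ with probability at least $2^{-h}(1-t2^{-h})\ge1/(8t)$. The concepts consistent with $S$ thus have total weight $\gtrsim1/(t\,i^2h^2)$, while the target has weight $O(2^{-k})$. ∎

## 4 Limits on confidence: crowds of rivals

Lemma 2 loses a factor $2^{K(u)}$, because a description of the target must specify the scale $u$. We now show that such a loss is unavoidable.

We build a crowd of rivals that splits into twice as many groups whenever the machine has enough short programs to name all the groups. The machine cannot pay for this at every scale, so the splitting stops. The rivals never pay to specify the final scale, since they simply watch the process. Exhausting a Kraft budget in this way is familiar from Gács's separation of monotone complexity and a priori probability [12].

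**Lemma 5.** *There is a constant $C$ with the following property. Let the number $z$ encode an integer $t\ge0$ and positive rationals $\lambda_1,\dots,\lambda_n$ with $\sum_u\lambda_u\ge1$. Then there are $u\in\{1,\dots,n\}$ and a finite set $c$ such that*

$$K_M(c)\le K(z)+2u+C,\qquad w(c\mid S)\le C\lambda_u\ \text{ whenever }|S|\le t.$$

*Proof.* Put $\kappa=K(z)$. A *$z$-program* is one that outputs $0$ on $0,\dots,z-1$ and $1$ on $z$. The sets of $z$-programs for different $z$ are disjoint and uniformly enumerable. By the coding theorem, the $z$-programs weigh at most $A2^{-\kappa}$ in total, for an integer constant $A$.

Call a $z$-program *$i$-heavy* if its weight is at least

$$\theta_i=4A\lambda_i2^{-\kappa-i}.$$

For some $i\le n$, fewer than $2^i$ programs are $i$-heavy. Otherwise we could pick, for $i=1,\dots,n$ in turn, $2^{i-1}$ programs that are $i$-heavy and were not picked before. Their total weight would be at least $\sum_i2^{i-1}\theta_i\ge2A2^{-\kappa}$, which is impossible. Let $u$ be the least such $i$.

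Enumerate the $z$-programs. Put $s_1=0$, and let $s_{i+1}$ be the first step after $s_i$ by which $2^i$ of the enumerated programs are $i$-heavy. Exactly the steps $s_1<\dots<s_u$ are defined. Given $z$, $\kappa$ and $s$, we can decide whether $s$ is one of them, and which one, without knowing $u$.

Put $N=n+t+1$. For $y\in\{0,1\}^u$ and $q\in\{0,1\}^N$, define

$$c_y=\{z\}\cup\{z+1+2s_i: y_i=1\},\qquad r_q=c_{q_1\dots q_u}\cup\{z+2+2\bar q\},$$

where $\bar q$ is the number with binary expansion $q$.

A shortest program for $z$ supplies $z$, $\kappa$ and $N$. Together with the $N$ bits of $q$, this suffices to decide membership in $r_q$. For $c_y$ we append $u$ in unary and then $y$. Hence

$$K_M(r_q)\le\kappa+N+O(1),\qquad K_M(c_y)\le\kappa+2u+O(1).$$

The $2^u$ concepts $c_y$ are distinct, and all their programs are $z$-programs. So one of them, call it $c$, has no $u$-heavy program. That is, $2^{-K_M(c)}<\theta_u$.

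There are $2^{N-u}\ge2t$ strings $q$ extending the string $y$ of $c$. Each corresponding $r_q$ differs from $c$ at a single instance, and these instances are distinct. Any $t$ examples consistent with $c$ leave at least half of these rivals. Therefore

$$w(c\mid S)\le\frac{\theta_u}{2^{N-u-1}\,2^{-\kappa-N-O(1)}}=O(\lambda_u).\qquad∎$$

**Proposition 6.** *There is a constant $m_0$ such that $\Phi(k,BB(k-m))\lesssim1/m$ whenever $m\ge m_0$ and $BB(k-m)$ is defined.*

*Proof.* Apply Lemma 5 with $t=BB(k-m)$, $n=\lfloor m/4\rfloor$ and every $\lambda_u=1/n$. Then $K(z)\le k-m+2\log m+O(1)$. The resulting concept has complexity at most $k-m/2+2\log m+O(1)$, which is at most $k$ for large $m$. Its posterior is at most $C/n$ after any $t$ examples. ∎

This is the upper bound in Theorem 1(c). Taking $m=\lceil k/2\rceil$ gives the one in (b), since $\Phi$ is non-decreasing in $t$. With unequal $\lambda_u$, the lemma also shows that the convergence condition in Proposition 3 is exact.

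**Theorem 7.** *Let $\rho$ be computable and non-increasing, with rational values in $(0,1]$. Write $k=K_M(c)$. The following are equivalent.*

1. *$\sum_j\rho(j)<\infty$.*
2. *For some $\varepsilon>0$, every concept has $BTD_w^{\varepsilon\rho(k)}(c)\le2^k$.*
3. *For some $\varepsilon>0$ and some computable $F$, every concept has $BTD_w^{\varepsilon\rho(k)}(c)\le F(k)$.*

*Proof.* Proposition 3 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Suppose that 3 holds and the series diverges. We may take $F$ non-decreasing.

For an integer $r\ge1$, put $\lambda_u=\rho(2u+r)/r$. These numbers have an infinite sum, because $\rho$ is monotone. Let $n$ be least with $\sum_{u=1}^n\lambda_u\ge1$, and let $t=F(2n+r)$.

The code $z$ of these data is computable from $r$, so $K(z)\le2\log r+O(1)$. For large $r$, Lemma 5 gives $u\le n$ and a concept of complexity $k\le2u+r$. Then $F(k)\le t$, and every set of at most $t$ examples leaves its posterior at most

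$$C\rho(2u+r)/r\le C\rho(k)/r.$$

This contradicts 3 once $r>C/\varepsilon$. ∎

For instance, a confidence of order $1/(k\log^2k)$ costs at most $2^k$ examples. A confidence of order $1/(k\log k)$ cannot be guaranteed by any computable budget.

## 5 Confidence from busy beaver many examples

Enumerate the programs without repetition as $p_1,p_2,\dots$. Put $\alpha_s=\sum_{i\le s}2^{-\ell(p_i)}$ and $\alpha=\lim_s\alpha_s$. We use the standard link between the convergence of this sum and busy beaver numbers [9, 13]. For $d\ge1$, let $b<2^d$ be the largest integer with $b2^{-d}<\alpha$, and let $t_d$ be least with $\alpha_{t_d}\ge b2^{-d}$. Since $t_d$ is computable from $d$ and $b$,

$$\alpha-\alpha_{t_d}\le2^{-d},\qquad K(t_d)\le d+2\log d+O(1).\tag{2}$$

With $t_d$ examples, the teacher can remove every wrong concept computed by one of $p_1,\dots,p_{t_d}$. The remaining wrong concepts weigh at most $2^{-d}$, so

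$$\Phi(k,t_d)\ge1-2^{k-d}.\tag{3}$$

For $m\ge10\log k$ and $d=k+\lceil m/2\rceil$, (2) gives $K(t_d)\le k+m$ when $k$ is large. Hence $t_d\le BB(k+m)$, which proves Theorem 1(d).

When $d$ is below $k$, the remaining programs may outweigh the target by a factor $2^{k-d}$. We will reduce this to about $k-d$. We run the trees of Lemma 2 at many scales together, allowing only recently enumerated programs to vote. The point is that the same weight then cannot pay for many nodes at widely separated scales.

**Lemma 8.** *Let $j,d\ge1$ and $h=2^j$. Every concept $c$ with $K_M(c)\le\min\{d+h,\,2^h\}$ has a set $S$ of at most $t_d+2^{2^h+1}$ examples with*

$$w(c\mid S)\gtrsim\frac1{hj^2}.$$

*Proof.* Assign to $p_i$ the interval $[\alpha_{i-1},\alpha_i)$, whose length is its weight. The following construction depends only on $j$.

*The trees.* For each level $u=1,\dots,2^h$ we grow a tree $T_u$ of example sets, starting from $\emptyset$. We also keep the set $X$ of all instances used so far for a split in any of these trees. At stage $s$, the *window* of level $u$ is

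$$I_u(s)=[\,\alpha_s-2^{h-u},\ \alpha_s-2^{-u}\,).$$

Let $\sigma$ be a current leaf of $T_u$, let $e$ be an example, and let $\pi$ be a labelling of the current $X$. Consider the points of $I_u(s)$ whose programs are seen, within $s$ steps, to be consistent with $\sigma\cup\pi\cup\{e\}$. We say that $e$ is *supported* at $\sigma$ if, for some $\pi$, these points have total length at least $2^{-u}$.

At stage $s$, look for triples $(u,\sigma,e)$ such that $e$ has instance at most $s$, is supported at $\sigma$, and has not been recorded at $\sigma$. If there are any, take one with the least instance $x$ and do the following.

- *Record* $e$ at $\sigma$. From the points above, for one suitable $\pi$, choose a set of length exactly $2^{-u}$ as its *support*.
- If the opposite example is already recorded at $\sigma$, give $\sigma$ the children $\sigma\cup\{x^+\}$ and $\sigma\cup\{x^-\}$, and add $x$ to $X$. Each child takes the support of its new example and starts with no records.

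The programs in the support of a node are consistent with that node. Different leaves of $T_u$ therefore have disjoint supports, and $T_u$ never has more than $2^u$ leaves. So the trees and $X$ eventually stop changing, with $|X|<2^{2^h+1}$.

*Counting the nodes.* We claim that the final trees satisfy

$$\sum_u2^{-u}|T_u|\le4(h+2)+1.\tag{4}$$

Let $L_u$ count the final leaves of $T_u$ other than the root, so that $|T_u|\le2L_u+1$. Let $A$ be the support of one of these leaves, chosen at stage $s$, and consider a level $u'\ge u+h+2$.

Suppose a support of level $u'$, chosen at stage $s'$, shares a point $\xi$ with $A$. The definition of the windows gives

$$\alpha_{s'}\le\xi+2^{h-u'}<\xi+2^{-u}<\alpha_s,$$

and so $s'<s$.

Now suppose that two different final leaves of $T_{u'}$ have supports meeting $A$. Both supports were chosen before stage $s$. Let $\tau$ be the last common ancestor of the two leaves, and let $x$ be the instance at which it splits. If both leaves are children of $\tau$, this split took place when the later support was chosen. Otherwise one support was chosen at a proper descendant of $\tau$, after the split. In both cases $x$ entered $X$ before stage $s$. All programs in $A$ then give $x$ the same label, while the two supports give it opposite labels. This is a contradiction.

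Thus $A$ meets the support of at most one final leaf at each level $u'\ge u+h+2$. Delete all these supports from $A$. The deleted length is at most $\sum_{u'\ge u+h+2}2^{-u'}\le2^{-u-1}$, so at least $2^{-u-1}$ remains.

For levels in one residue class modulo $h+2$, the remaining sets are pairwise disjoint subsets of $[0,1]$. Summing over the residue classes gives $\sum_u2^{-u-1}L_u\le h+2$, and (4) follows.

*Describing the votes.* For a node $\sigma$ of $T_u$, let $g_\sigma(x)$ be the label of the first example with instance $x$ recorded at $\sigma$. Give this partial computable function the weight $2^{-u}/(hj^2)$. By (4), the weights sum to $O(1/j^2)$ for each $j$, so their sum over all $j$ is finite. The Kraft–Chaitin theorem gives an integer $a'\ge0$, independent of $j$, such that

$$K_M(g_\sigma)\le u+\log(hj^2)+a'\tag{5}$$

whenever $g_\sigma$ is total.

*Teaching $c$.* Put $k=K_M(c)$ and $u=k-\lceil\log(hj^2)\rceil-a'-1$. If $u\le0$, the empty set suffices. Otherwise $1\le u\le\min\{d+h,2^h\}$, and by (5) no node of $T_u$ has $g_\sigma=c$.

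Let $\pi$ be the labelling of the final $X$ by $c$, and let $\sigma\subseteq\pi$ be the final leaf of $T_u$ consistent with $c$. Let $W_x$ be the total weight of the programs $p_i$, $i>t_d$, that are consistent with $\pi\cup\{\langle x,c(x)\rangle\}$.

Suppose that $W_x>2^{1-u}$ for every $x$. No point of these programs lies to the left of a window of level $u$, since

$$\alpha_{t_d}\ge\alpha-2^{-d}\ge\alpha_s-2^{h-u}.$$

Fix $x$. At all large stages $s$, more than $2^{1-u}$ of this weight has been enumerated and seen to be consistent. At most $2^{-u}$ of it lies to the right of $I_u(s)$. So $\langle x,c(x)\rangle$ is supported at $\sigma$ at all large stages. Only finitely many triples can take priority over it, so it is eventually recorded. The opposite example is never recorded, because $\sigma$ never splits. Hence $g_\sigma=c$, a contradiction.

So some $x$ has $W_x\le2^{1-u}$. Let $S$ consist of $\pi$, the example $\langle x,c(x)\rangle$, and one example against each wrong concept computed by $p_1,\dots,p_{t_d}$. Then $|S|\le t_d+2^{2^h+1}$. The shortest program of every surviving wrong concept is counted in $W_x$, and so

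$$w(c\mid S)\ge\frac{2^{-k}}{2^{-k}+2^{1-u}}\ge\frac{2^{u-k}}3\gtrsim\frac1{hj^2}.\qquad∎$$

**Proposition 9.** *For large $k$ and $10\log k\le m\le k/2$, we have $\Phi(k,BB(k-m))\gtrsim1/(m\log^2m)$.*

*Proof.* Let $d=k-\lceil3m/2\rceil$, and let $h=2^j$ be the least power of two with $h\ge2m$. Then $d\ge1$ and $k\le\min\{d+h,2^h\}$. Lemma 8 gives every concept of complexity at most $k$ a posterior $\gtrsim1/(m\log^2m)$, using at most $t=t_d+2^{2^h+1}$ examples. By (2),

$$K(t)\le d+2\log d+2\log j+O(1)\le k-\frac{3m}2+\frac m5+O(\log m)\le k-m.$$

Hence $t\le BB(k-m)$. ∎

This completes the proof of Theorem 1. For a fixed $\rho\in(0,1)$ and large $k$, Proposition 6 together with (2) and (3) also gives

$$BB\big(k-O(1/\rho)\big)\ <\ \max_{K_M(c)\le k}BTD_w^\rho(c)\ \le\ BB\big(k+2\log k+O_\rho(1)\big).$$

## 6 Expected confident teaching dimension: sampling bias

In [1] the targets are drawn from a sampling bias $v$, and one asks when the expected number of examples is finite. The confident version of that quantity is

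$$\mathbb E_v[BTD_w^\rho]=\sum_cv(c)\,BTD_w^\rho(c).$$

One might hope to avoid the cost found above by changing the learning bias, for instance by crediting a concept with the weight of all its programs. At fixed confidence, no such change gives a computable bound.

**Proposition 10.** *Let $w'$ be any probability distribution on concepts with $w'(c)\ge\delta2^{-K_M(c)}$ for some $\delta>0$, and let $\rho\in(0,1)$. For every computable $F$ there is a concept $c$ with $BTD_{w'}^\rho(c)>F(K_M(c))$. Consequently, $\mathbb E_v[BTD_{w'}^\rho]=\infty$ whenever $v(c)\ge1/G(K_M(c))$ for a computable $G$ with positive integer values.*

*Proof.* Take $F$ non-decreasing. Divide $\mathbb N$ into consecutive blocks of sizes $2^{b_1},2^{b_2},\dots$, where

$$b_1=1,\qquad n_i=b_1+\dots+b_i,\qquad b_{i+1}=b_i+F(n_i+i)+1.$$

Let $D_i$ consist of the $2^{n_i}$ sets having one element in each of the first $i$ blocks and no other elements. Their complexities are at most $n_i+2\log i+O(1)$, which is at most $n_i+i$ for large $i$. Choose $c\in D_i$ with $w'(c)\le2^{-n_i}w'(D_i)$.

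Let $c\vDash S$ and $|S|\le F(n_i+i)$, so that $|S|\le2^{b_{i+1}-1}$. For $j>i$, a uniformly random extension of $c$ in $D_j$ contains any given instance outside $c$ with probability at most $2^{-b_{i+1}}$. So at least half of these $2^{n_j-n_i}$ extensions satisfy $S$. Their total probability under $w'$ is $\Omega(2^{-n_i}/j^2)$. Summing over $j>i$ gives

$$w'(c\mid S)=O\big(i\,w'(D_i)\big),$$

with a constant independent of $i$ and $S$. The families $D_i$ are disjoint, so $\sum_iw'(D_i)\le1$ and $\liminf_i i\,w'(D_i)=0$. A suitable large $i$ proves the first claim.

For the second, apply the first with $F=nG$, for any $n\ge1$. It gives a single term of the expectation that exceeds $n$. ∎

The condition on $v$ holds for the universal distribution. It also holds for the batch distributions of [1] whenever the batch probabilities $V_k$ are positive and computable, since then $v(c)\ge V_k2^{-k}$ for a concept of complexity $k$.

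The condition on $w'$ cannot be dropped. In the Elias gamma coding used in [1], which is not optimal, fewer than $2^{i+1}$ programs have length at most $2i+1$, and the others weigh at most $2^{-i-1}$ in total. Removing the wrong concepts among the former, with $i=k+O_\rho(1)$, gives any fixed confidence $\rho<1$ with $O_\rho(2^k)$ examples.

## 7 Discussion

Under the universal bias, getting the learner to choose a concept and getting it to believe in that concept have very different costs. The first takes at most $2^k$ examples. For the hardest concepts, the posterior then stays near $1/k$ until the number of examples is of busy beaver size. No restriction on the teacher is involved. It may know the target and the whole prior, and it may use examples of any length. The hard targets and their rivals are all finite sets.

Part of the motivation in [1] for a posterior threshold was independence from the complexity measure. In the worst case this holds among optimal machines, since they all obey Theorems 1 and 7. The price is that the expected dimension becomes infinite for every sampling bias covered by Proposition 10. To keep a computable budget under the bias $2^{-K_M}$, one must ask for a confidence that is summable in the complexity.

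Some questions remain. The logarithmic factors in Theorem 1 are not determined, and we have no matching bounds for budgets between $BB(k-10\log k)$ and $BB(k+10\log k)$. For the bias that adds up all the programs of a concept, Proposition 10 excludes computable budgets at fixed confidence, but we do not know the rest of the curve.
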